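# Complete Synthesis of Backward Error Lenses for Rational and Monotone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backward error lens certifies that the rounding errors of a program can be traded for a small rescaling of its inputs. Zielinski and Hsu proved that their search for such lenses is sound, but the search can miss lenses and has no polynomial time bound. We give a sound and complete replacement, in the model where each operation commits an arbitrary small relative error. It covers straight-line programs over $+,-,\times,\div$, and programs over $+,\times,\sqrt{\ }$ with positive constants and inputs. For these programs, lenses exist exactly when two ranks agree, which we decide in randomized polynomial time. For the first class, the problem is equivalent to polynomial identity testing. When all five operations are mixed, it is coNP-hard. There we give a polynomial-size linear program that is sound and recovers every bound derivable from the earlier rules. Under a nondegeneracy condition that always holds without division, its bounds for $n$ inputs are within a factor $\sqrt n$ of any bound that survives reweighting the operands of sums.

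## 1 Introduction

A numerical program is backward stable if its computed result is the exact result for slightly different data. Proving this becomes delicate when a variable is used more than once, because all of its uses must agree on one perturbation. The language Bean [10] avoids the conflict by restricting reuse. Zielinski and Hsu [22] allow reuse through a category **Shel** of backward error lenses, and their tool **eggshel** searches for derivations of a relation $\mathcal R$. Their soundness theorem [22, Theorem 6.1] says that every derivation yields a lens.

That theorem says nothing when the search fails, and it does not compare the bound found with the best one. The search is also expensive: a sum of 14 variables takes more than six minutes [22, Table 1]. Its authors note that completeness is not guaranteed and ask for more efficient synthesis. We address both points. Our completeness and hardness results concern the rounding model of Section 2, not the bit-level behavior of a particular format.

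**Contribution 1: Synthesis by Linear Programming.** In Section 3, we replace proof search by one linear program of polynomial size (Theorem 3.4). It handles all five operations, arbitrary reuse and multiple outputs. It is sound and finds every bound derivable in $\mathcal R$. For *reduced* programs, which include all division-free ones, it is within a factor $\sqrt n$ of any analysis that treats all weighted sums alike. Here $n$ is the number of inputs.

**Contribution 2: A Converse to Soundness.** Some lenses are nonlinear in the rounding errors and have no derivation. Our main result, Theorem 4.5, decides in randomized polynomial time whether *any* lenses exist. It applies to programs over $+,-,\times,\div$, and to programs over $+,\times,\sqrt{\ }$ with positive constants and inputs. This covers the language of eggshel, with inputs taken positive when square roots occur. We also compute a valid bound for the second class. For expressions in the first class, we compute a first-order bound within $\sqrt n$ of the best lens.

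**Contribution 3: Limits.** In Section 6, we show that derandomizing our decision procedure would derandomize polynomial identity testing. The problem becomes coNP-hard if the two languages are merged, or if lenses are replaced by ordinary backward stability. Deciding whether a given bound is valid is also coNP-hard.

## 2 Background

In this section, we fix the programs, the rounding model and the notion of lens. We write $\|\cdot\|$ for the maximum norm. Absolute values, products, exponentials and inequalities of vectors are componentwise.

### 2.1 Programs and Rounding Error

**Definition 2.1 (Program).** A *program* $P$ is a directed acyclic graph with $n$ input nodes, some nonzero rational constants, $m$ *gates*, and a set $O$ of output nodes. Each gate $v$ applies **add**, **sub**, **mul** or **div** to operands $v_1,v_2$, or **sqrt** to an operand $v_1$. Every gate has a path to an output. We call **add** and **sub** gates *additive*.

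As in [22], **sqrt** computes $\sqrt{|x|}$. An *expression* is a program written out as a formula. Its size is the length of the formula, and equal subexpressions, up to commutativity, denote a single gate.

We use Olver's model [18], in which the result of gate $v$ is multiplied by $e^{\delta_v}$ with $|\delta_v|\le\varepsilon$. Let $g_v(x,\delta)$ be the resulting value of node $v$. Put
$$\tilde f_\delta(x)=(g_o(x,\delta))_{o\in O},\qquad f=\tilde f_0 .$$
The domain of $\tilde f_\delta$ consists of the inputs that cause no division by zero.

**Definition 2.2 (Rational and Monotone Programs).** A program is *rational* if it has no **sqrt** gate and no divisor vanishes identically at $\delta=0$. We then read $f$ as a tuple of rational functions in lowest terms. A program is *monotone* if it uses only **add**, **mul**, **sqrt** and positive constants, and its inputs are restricted to be positive.

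### 2.2 Stability and Lenses

**Definition 2.3.** Let $\alpha\in\mathbb R^n_{\ge0}$. A program is *$\alpha$-stable* if, for all $\delta$ in some neighborhood of $0$ and all $x\in\operatorname{dom}\tilde f_\delta$, there is a *shift* $s\in\mathbb R^n$ with
$$f(xe^s)=\tilde f_\delta(x)\qquad\text{and}\qquad |s|\le\alpha\|\delta\|. \tag{1}$$
It *has $\alpha$-lenses* if $s$ can be chosen to depend on $\delta$ alone. It *has lenses* if it has $\alpha$-lenses for some $\alpha$.

The second notion is the one that eggshel seeks to establish. A morphism $(f,\tilde f,b):(X,S,p)\to(Y,T,q)$ of **Shel** obeys two laws [22, Definition 4.3]. For every shift $\tau\in T$ of size at most $q$, the identity $f(x*b(\tau))=\tilde f(x)*\tau$ holds for all $x\in\operatorname{dom}\tilde f$, and $b(\tau)$ has size at most $p$. The morphisms sought have the form
$$\bigotimes_{i=1}^n(\mathbb R,\mathbb R^+,\alpha_i\varepsilon)\longrightarrow\bigotimes_{o\in O}(\mathbb R,\mathbb R^+,0),\qquad x*s=xe^s .$$
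Here only $s=b(0)$ matters, and the two laws become (1) with $\varepsilon=\|\delta\|$.

The backward maps in [22] mention $\delta$, so we read each as a family of morphisms indexed by $\delta$. A machine run without underflow or overflow is covered by the member indexed by its own rounding errors.

### 2.3 A Motivating Example

The program $(x+x)+x$ computes $x(2e^{\delta_1}+1)e^{\delta_2}$. It has lenses, with
$$s=\delta_2+\ln\frac{2e^{\delta_1}+1}{3}.$$
This shift is forced, and it is not linear in $\delta$. The rules of $\mathcal R$ produce only linear shifts, so no amount of search will find it. We first describe what linear shifts can achieve, and then treat general ones.

## 3 Linear Lenses

### 3.1 Potentials

A derivation assigns a perturbation to each intermediate value. We record these perturbations and discard the rest of the derivation.

Let $t$ assign a real number to each node, with $t=0$ on constants. Give each gate $v$ a list of linear forms $\ell_e(t)$, indexed by $e\in E_v$:

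| gate | **add**, **sub** | **mul** | **div** | **sqrt** |
|---|---|---|---|---|
| forms | $t_{v_1}$ and $t_{v_2}$ | $t_{v_1}+t_{v_2}$ | $t_{v_1}-t_{v_2}$ | $t_{v_1}/2$ |

**Definition 3.1 (Potential).** We call $t$ a *potential* for $(s,\delta)$ if it equals $s$ on the inputs, vanishes on the outputs, and satisfies
$$\ell_e(t)=t_v+\delta_v\qquad\text{for every gate }v\text{ and every }e\in E_v. \tag{2}$$
Let $L\subseteq\mathbb R^n\times\mathbb R^m$ be the subspace of pairs that have a potential, and let $K=\{s:(s,0)\in L\}$.

A *reweighting* of $P$ replaces the operation at each additive gate by $a_vg_{v_1}+b_vg_{v_2}$, rounded once, for fixed nonzero reals $a_v,b_v$. The addition lenses of [22] remain valid, with the same bounds, for these weighted sums.

**Lemma 3.2.** *Let $t$ be a potential for $(s,\delta)$. In $P$ and all its reweightings, for every $\delta'$ and every node $v$,*
$$g_v(xe^s,\delta')=g_v(x,\delta'+\delta)\,e^{t_v},$$
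*and the two sides are defined for the same $x$. In particular, $f(xe^s)=\tilde f_\delta(x)$.*

*Proof.* We use induction in topological order. The claim is clear for inputs and constants. By (2), scaling the operands of $v$ by $e^{t_{v_1}}$ and $e^{t_{v_2}}$ scales its unrounded result by $e^{t_v+\delta_v}$, which is the inductive step. Scaling does not change whether a divisor is zero. ∎

For any subspace $M\subseteq\mathbb R^n\times\mathbb R^m$, define two sets of bounds $\alpha\ge0$:

- $\alpha\in\operatorname{Opt}(M)$ if for every $\delta$ there is $s$ with $(s,\delta)\in M$ and $|s|\le\alpha\|\delta\|$.
- $\alpha\in\operatorname{Lin}(M)$ if there is a matrix $X$ with $(X\delta,\delta)\in M$ for all $\delta$ and $\sum_v|X_{iv}|\le\alpha_i$ for all $i$.

The second is the usual linear relaxation of zonotope containment [19], for which approximation guarantees are known [12]. We need only the following elementary one.

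**Lemma 3.3.** *We have $\sqrt n\operatorname{Opt}(M)\subseteq\operatorname{Lin}(M)\subseteq\operatorname{Opt}(M)$. If $(s,0)\in M$ implies $s=0$, then $\operatorname{Lin}(M)=\operatorname{Opt}(M)$.*

*Proof.* The second inclusion is immediate. Let $\alpha\in\operatorname{Opt}(M)$. For each $\delta$, the affine space $\{z:(\alpha z,\delta)\in M\}$ contains a point of maximum norm at most $\|\delta\|$. Its point $z(\delta)$ of least Euclidean norm is linear in $\delta$, and
$$\|z(\delta)\|\le\|z(\delta)\|_2\le\sqrt n\,\|\delta\|.$$
Take $X\delta=\alpha z(\delta)$. Under the last hypothesis, $s$ is determined by $\delta$ and so is already linear. ∎

### 3.2 Flows

The obstructions to potentials are combinations of their defining equations. A *flow* consists of reals $\eta_o$ and $y_e$ such that, for some $\pi\in\mathbb R^n$,
$$\sum_{o\in O}\eta_ot_o+\sum_v\sum_{e\in E_v}y_e\bigl(\ell_e(t)-t_v\bigr)=\sum_{i=1}^n\pi_it_i \tag{3}$$
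for all $t$ vanishing on constants. Put $\rho_v=\sum_{e\in E_v}y_e$, and set $\eta_v=0$ off the outputs. Then (3) says that at each gate
$$\rho_v=\eta_v+\sum_e y_e\,\frac{\partial\ell_e}{\partial t_v}.$$
The sum involves only later gates. So all flows arise by choosing $\eta$, visiting the gates in reverse order, and splitting $\rho_v$ arbitrarily at each additive gate.

We call $P$ *reduced* if, for each additive gate $v$, some flow has $\rho_v\ne0$. This can be checked by linear algebra. It excludes sums that cancel from the result, such as $x+y$ in $((x+y)z)/(x+y)$. Division-free programs are reduced: with $\eta=1$ and even splits, every $\rho_v$ is positive.

### 3.3 Synthesis

We compare against a generous version of $\mathcal R$. Call an axiom *elementary* if it denotes a lens with the following two properties.

- It copies, permutes or discards variables, and returns the result of at most one operation on distinct variables.
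- Its backward map is linear in $(\tau,\delta)$.

All axioms in [22, Figure 2] are elementary, as are the real-linear instances of the push, share, projection and distributor lenses. A *derivation* may use any elementary axioms, sequential composition (Trans), and parallel composition with an identity (Cong).

**Theorem 3.4 (Linear Synthesis).** *For every program $P$, the set $\operatorname{Lin}(L)$ is a projection of the feasible region of a linear program constructible in polynomial time. So one can test it for emptiness, and minimize $\|\alpha\|$ over it, in deterministic polynomial time. Moreover:*

1. *If $\alpha\in\operatorname{Lin}(L)$, then $P$ and all its reweightings have $\alpha$-lenses, valid for every $\delta$.*
2. *If a derivation gives the bound $\alpha$ for an expression $P$, then $\alpha\in\operatorname{Lin}(L)$.*
3. *If $P$ is reduced, then all its reweightings are $\alpha$-stable if and only if $\alpha\in\operatorname{Opt}(L)$. In that case $\sqrt n\,\alpha\in\operatorname{Lin}(L)$, and $\alpha\in\operatorname{Lin}(L)$ when $K=0$.*

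In part 3, the competing analysis may choose its shift using the weights, the input and the errors in any way. The proof uses a dual description of $\operatorname{Opt}(L)$.

**Lemma 3.5.** *We have $\alpha\in\operatorname{Opt}(L)$ if and only if every flow satisfies*
$$\sum_v|\rho_v|\le\sum_i\alpha_i|\pi_i|. \tag{4}$$

*Proof.* Fix $(s,\delta)$ and regard the values of $t$ at the gates as unknowns. A linear system is solvable exactly when every combination of its equations that eliminates the unknowns is true. Thus $(s,\delta)\in L$ exactly when $\langle\pi,s\rangle=\langle\rho,\delta\rangle$ for all flows.

The functionals $\langle\pi,s\rangle$ with $|s|\le\alpha$ form a compact convex subset of the dual of the flow space. By separation, this set contains $\langle\rho,\delta\rangle$ exactly when $\langle\rho,\delta\rangle\le\sum_i\alpha_i|\pi_i|$ for all flows. Now maximize over $\|\delta\|\le1$. ∎

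*Proof of Theorem 3.4.* For each gate $v$, introduce an unknown potential $t^{(v)}$ whose error vector is the $v$th unit vector. Add the constraints $-Y_{iv}\le t^{(v)}_i\le Y_{iv}$ and $\sum_vY_{iv}\le\alpha_i$. This is the linear program. Part 1 follows from Lemma 3.2.

**Part 2.** A context $\Gamma$ denotes an object with a bound $p_\Gamma\varepsilon$ and an action $x*s=xe^{M_\Gamma s}$, for some matrix $M_\Gamma$. We claim that a derivation of $\mathcal R(\Gamma_1,E,\Gamma_2)$ yields a graph $P'$ that unfolds to $E$, possibly with unused gates, together with linear maps $b(\tau,\delta)$ and $t(\tau,\delta)$. Whenever $|\tau|\le p_{\Gamma_2}$ and $\|\delta\|\le1$, they satisfy:

- $t$ obeys (2);
- $t=M_{\Gamma_1}b$ on the inputs and $t=M_{\Gamma_2}\tau$ on the outputs;
- $|b|\le p_{\Gamma_1}$.

For an axiom, take its backward map and define $t$ by the second item. The first lens law is an identity in $x$. It forces copies of a variable to carry the same value of $t$, and it forces (2). For instance,
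$$x_1e^{t_{v_1}}+x_2e^{t_{v_2}}=(x_1+x_2)e^{\delta_v+t_v}$$
gives both equations of an addition. The second lens law gives the third item.

For Cong, extend $b$ by the identity. For Trans, connect the two graphs and use the backward map of the second as the $\tau$ of the first. The third item makes this admissible, and the second makes the two assignments $t$ agree on the connecting nodes. This proves the claim.

For the full derivation, $M_{\Gamma_1}$ is the identity, $p_{\Gamma_1}=\alpha$ and $\tau=0$. Delete the unused gates. Given errors for $P$, give each gate of $P'$ the error of its subexpression. Since (2) determines $t_v$ from $\delta_v$ and the operands, nodes with the same subexpression get the same value. So $t$ is a potential on $P$. Its input values are linear in $\delta$ and bounded by $\alpha$ for $\|\delta\|\le1$. Hence $\alpha\in\operatorname{Lin}(L)$.

**Part 3.** If $\alpha\in\operatorname{Opt}(L)$, apply Lemma 3.2. Conversely, suppose all reweightings are $\alpha$-stable. Consider the flows for which $\rho_v$ and both $y_e$ are nonzero at every additive gate. They form the complement of finitely many proper subspaces, because $P$ is reduced and splits are arbitrary. By continuity, it suffices to prove (4) for such a flow.

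Put $\lambda_e=y_e/\rho_v$ at additive gates and $\lambda_e=1$ at other gates. Run the exact program on $(1,\dots,1)$, choosing weights in topological order so that the two weighted summands of each additive gate equal its two numbers $\lambda_e$. Each additive gate then has value $1$. Every node is therefore nonzero, so the next choice of weights is always possible.

In this reweighting, $G_v(\xi,\delta)=\ln|g_v(e^\xi,\delta)|$ is smooth near the origin. There,
$$dG_v=\sum_{e\in E_v}\lambda_e\,\ell_e(dG)+d\delta_v .$$
Substituting $t=dG$ in (3) gives
$$\sum_o\eta_o\,dG_o=\langle\pi,d\xi\rangle+\langle\rho,d\delta\rangle .$$
Take $\delta=\varepsilon\operatorname{sign}(\rho)$. Stability gives $|s|\le\alpha\varepsilon$ with $G_o(s,0)=G_o(0,\delta)$ for all $o$. Therefore
$$\varepsilon\sum_v|\rho_v|=\langle\pi,s\rangle+O(\varepsilon^2)\le\varepsilon\sum_i\alpha_i|\pi_i|+O(\varepsilon^2).$$
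Letting $\varepsilon\to0$ proves (4). Lemmas 3.5 and 3.3 finish the proof. ∎

## 4 Deciding Whether Lenses Exist

We now allow arbitrary backward maps. Throughout this section, $P$ is rational or monotone, and $N=n+m$.

### 4.1 A Rank Criterion

Put $F(\xi,\delta)=\tilde f_\delta(e^\xi)$. For monotone $P$, this is analytic on $U\times V=\mathbb R^n\times\mathbb R^m$. For rational $P$, choose open balls $U$ and $V$, with $V$ centered at $0$, on whose product no divisor vanishes.

For fixed $\delta$, each partial derivative of $F$ is a function $U\to\mathbb R^O$. Define the real vector spaces
$$A_\delta=\operatorname{span}\{\partial_{\xi_i}F(\cdot,\delta)\}_i,\qquad B_\delta=A_\delta+\operatorname{span}\{\partial_{\delta_v}F(\cdot,\delta)\}_v ,$$
and the two ranks
$$r_0=\dim A_0,\qquad r=\max_{\delta\in V}\dim B_\delta .$$
Intuitively, $r_0$ counts the ways a shift can change the exact function, and $r$ counts the ways shifts and errors can change the computed one. The role of $L$ is played by
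$$L^*=\{(s,\delta):\partial_\xi F(\cdot,0)\,s=\partial_\delta F(\cdot,0)\,\delta\}.$$

We repeatedly use one fact: $k$ functions are independent exactly when some $k$ evaluations, each at a point and an output, give a nonsingular matrix.

**Theorem 4.1 (Rank Criterion).** *A rational or monotone program has lenses if and only if $r=r_0$. If it has $\alpha$-lenses, then $\alpha\in\operatorname{Opt}(L^*)$. If $r=r_0$ and $\alpha\in\operatorname{Opt}(L^*)$, then it has lenses with $|s|\le\alpha\|\delta\|+O(\|\delta\|^2)$.*

*Proof.* An identity $f(xe^s)=\tilde f_\delta(x)$ on an open set of inputs extends to the whole domain. Indeed, both sides are rational functions, or both are analytic on the positive orthant. So we may work locally in $\xi$.

Choose $I$ so that the functions $\partial_{\xi_i}F(\cdot,0)$, $i\in I$, are a basis of $A_0$. Let $K^*=\{w:(w,0)\in L^*\}$. Then $\mathbb R^n=\mathbb R^I\oplus K^*$, and $f(xe^w)=f(x)$ for small $w\in K^*$. Choose evaluations $(\xi^k,o_k)_{k\in I}$ such that
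$$J(\delta)=\bigl(\partial_{\xi_i}F_{o_k}(\xi^k,\delta)\bigr)_{k,i\in I}$$
is invertible at $\delta=0$.

**Sufficiency.** Suppose $r=r_0$. For small $\delta$, the matrix $J(\delta)$ is invertible, so the derivatives indexed by $I$ are a basis of $B_\delta$. Hence
$$\partial_\delta F(\xi,\delta)=\partial_\xi F(\xi,\delta)\,C(\delta) \tag{5}$$
for a matrix $C(\delta)$ that does not depend on $\xi$ and whose rows outside $I$ vanish. It is analytic by Cramer's rule. Put
$$\sigma_\theta=\int_\theta^1C(\theta'\delta)\,\delta\,d\theta'.$$
By (5), the derivative of $F(\xi+\sigma_\theta,\theta\delta)$ with respect to $\theta$ is zero. Comparing $\theta=0$ with $\theta=1$ gives
$$F(\xi+\sigma_0,0)=F(\xi,\delta).$$
So $\sigma_0=C(0)\delta+O(\|\delta\|^2)$ is a valid shift, and $P$ has lenses.

If also $\alpha\in\operatorname{Opt}(L^*)$, pick $(s,\delta)\in L^*$ with $|s|\le\alpha\|\delta\|$. By (5), $s-C(0)\delta\in K^*$. Adding this vector to $\sigma_0$ gives a valid shift equal to $s+O(\|\delta\|^2)$.

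**Necessity.** Suppose $P$ has $\alpha$-lenses with shifts $s(\delta)$, which need not be continuous. Let $\bar s(\delta)$ be the projection of $s(\delta)$ onto $\mathbb R^I$ along $K^*$. Then $\bar s(\delta)=O(\|\delta\|)$ and
$$F(\xi,\delta)=F(\xi+\bar s(\delta),0). \tag{6}$$
The map $\Phi(s)=(F_{o_k}(\xi^k+s,0))_k$ on $\mathbb R^I$ has derivative $J(0)$, so it has a local analytic inverse. For small $\delta$, equation (6) gives
$$\bar s(\delta)=\Phi^{-1}\bigl((F_{o_k}(\xi^k,\delta))_k\bigr).$$
Thus $\bar s$ is analytic near $0$.

Differentiating (6) puts all $N$ partial derivatives in the span of the $r_0$ functions $\partial_{\xi_i}F(\cdot+\bar s(\delta),0)$, $i\in I$. So $\dim B_\delta\le r_0$ near $0$. Every evaluation minor of order $r_0+1$ is analytic in $\delta$ and vanishes near $0$, hence on all of $V$. Therefore $r=r_0$.

Finally, fix $\delta$ and let $s$ be a limit point of $s(\varepsilon\delta)/\varepsilon$ as $\varepsilon\downarrow0$. Then $|s|\le\alpha\|\delta\|$. Expanding $F(\xi+s(\varepsilon\delta),0)=F(\xi,\varepsilon\delta)$ to first order shows $(s,\delta)\in L^*$. ∎

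### 4.2 Monotone Programs

With square roots, the exact values of the gates are nested radicals, which we do not want to test for equality. Convexity lets us find $r_0$ without them. As before, write $G_v(\xi,\delta)=\ln g_v(e^\xi,\delta)$.

**Lemma 4.2.** *Let $P$ be monotone, and fix $w\in\mathbb R^n$ and $\delta\in\mathbb R^m$. Each $h_v(\theta)=G_v(\theta w,\delta)$ is convex. If $h_o$ is constant for every output, then $w\in K$. Consequently, for every $\delta$,*
$$\{w:\partial_\xi F(\cdot,\delta)\,w=0\}=K,$$
*and $r_0=n-\dim K$.*

*Proof.* Inputs and constants have $h''=0$. At a product, $h_v''=h_{v_1}''+h_{v_2}''$. At a square root, $h_v''=h_{v_1}''/2$. At a sum, with $\lambda=g_{v_1}/(g_{v_1}+g_{v_2})\in(0,1)$,
$$h_v''=\lambda h_{v_1}''+(1-\lambda)h_{v_2}''+\lambda(1-\lambda)(h_{v_1}'-h_{v_2}')^2 .$$
So every $h_v''$ is nonnegative.

If the outputs are constant, reverse induction shows that every $h_v''$ vanishes and that $h_{v_1}'=h_{v_2}'$ at each sum. The slopes $h_v'$ then form a potential for $(w,0)$. This gives one inclusion in the last claim, and Lemma 3.2 gives the other. ∎

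**Lemma 4.3.** *If $P$ is monotone and $r=r_0$, one can compute in polynomial time a rational $\alpha$ such that $P$ has $\alpha$-lenses, valid for every $\delta\in\mathbb R^m$.*

*Proof.* By Lemma 4.2, the derivatives indexed by $I$ are a basis of $B_\delta$ for every $\delta$. So $C$ in (5) is defined and analytic on all of $\mathbb R^m$, and the integral gives a shift for every $\delta$. By Lemma 3.2, its orthogonal projection $\sigma$ onto $K^\perp$ is also a valid shift.

Define $T_v(w)$ by evaluating $P$ with inputs $w_i$ and constants $0$, replacing sum, product and square root by maximum, sum and halving. Define $D_v$ in the same way with inputs $0$, but add $1$ after every gate. By induction, $G_v(\xi,0)-T_v(\xi)$ is bounded in $\xi$, and
$$|G_v(\xi,\delta)-G_v(\xi,0)|\le D_v\|\delta\|.$$
Hence $|G_o(\xi+\sigma,0)-G_o(\xi,0)|\le D_o\|\delta\|$ for all $\xi$. Sum this over $j$ steps from the origin in either direction, divide by $j$, and let $j\to\infty$. We obtain $T_o(\pm\sigma)\le D_o\|\delta\|$. So for $\delta\ne0$, the vector $\sigma/\|\delta\|$ lies in the symmetric set
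$$Z=\{w\in K^\perp: T_o(w)\le D_o\text{ and }T_o(-w)\le D_o\text{ for all }o\}.$$

The recurrences for $T$ are monotone. Replacing each maximum by a variable that bounds both arguments from above therefore describes $Z$ by a linear program of polynomial size.

The set $Z$ is also bounded. Otherwise it contains a ray from the origin, so $T_o(\pm w)\le0$ for some nonzero $w\in K^\perp$ and all $o$. Each convex function $G_o(\theta w,0)$ is then bounded above on $\mathbb R$, hence constant. Lemma 4.2 gives $w\in K$, a contradiction. We take $\alpha_i=\max_{w\in Z}w_i$. ∎

### 4.3 Computing the Ranks

*Polynomial identity testing* (PIT) asks whether a division-free circuit over the integers computes the zero polynomial. It is solvable in randomized polynomial time, with no restriction on the degree [8, 20].

Given a PIT oracle, we can find in polynomial time the rank of a matrix of rational functions presented by circuits. Run Gaussian elimination, keeping numerators and denominators as circuits, and use the oracle to find pivots. This rank equals the largest numerical rank attained on any nonempty open set where the entries are defined.

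**Lemma 4.4.** *For rational or monotone $P$, both $r_0$ and $r$ are computable in polynomial time with a PIT oracle.*

*Proof.* **Rational case.** The partial derivatives of $F$ are rational functions of $x=e^\xi$ and $d=e^\delta$. The chain rule gives circuits of polynomial size for them. Stack the Jacobians at $N$ independent symbolic copies of $x$, with a common $d$. The resulting matrix has rank $r$. Setting $d=1$ and keeping the first $n$ columns gives $r_0$.

**Monotone case.** Lemma 4.2 gives $r_0$. To find $r$, we move all evaluations to one point, and then use the rounding errors to eliminate the radicals there. We may replace each $F_o$ by $G_o$, since dividing a coordinate by $F_o$ preserves linear relations.

Let $\xi(\theta)=\sum_{k<N}y_k\theta^k$ with $y_k\in\mathbb R^n$. Let $W(y,\delta)$ have one column for each partial derivative $\partial$, and one row for each pair $(o,j)$ with $0\le j<N$. Its entry is the coefficient of $\theta^j$ in $(\partial G_o)(\xi(\theta),\delta)$. We claim that
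$$\max_y\operatorname{rank}W(y,\delta)=\dim B_\delta. \tag{7}$$

Relations among the derivatives are relations among the columns, which gives one inequality. For the other, choose $k=\dim B_\delta$ independent derivatives. Some $k$ points witness their independence, and we interpolate $\xi(\theta)$ through those points. Along this curve, the chosen derivatives form an analytic matrix $\Psi(\theta)$ whose $k$ columns are independent over $\mathbb R$.

Let $R_j$ be the row space of $\Psi,\Psi',\dots,\Psi^{(j)}$ over the field of meromorphic functions. This chain grows strictly until it stabilizes, so $R_{k-1}$ is closed under differentiation. The derivative of a row of its reduced echelon basis lies in $R_{k-1}$ and vanishes in every pivot column, so it is zero. The basis is therefore constant. If it had fewer than $k$ rows, a nonzero real vector would be annihilated by $\Psi$, which is impossible.

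Thus the stacked matrices $\Psi,\dots,\Psi^{(k-1)}$ have rank $k$ at some real $\theta$. Translating the parameter of the curve moves this point to $0$ and proves (7).

Now change parameters to $z_v=g_v(e^{y_0},\delta)$. Solving in topological order shows that $(y_0,\delta)\mapsto(z_v)$, taken over inputs and gates, is a bijection onto $\mathbb R^N_{>0}$. For a constant node, $z_v$ is its value. The series
$$\gamma_v(\theta)=g_v(e^{\xi(\theta)},\delta)/z_v$$
have constant term $1$. They equal $1$ at constants and $\exp(\sum_{k\ge1}y_{k,i}\theta^k)$ at input $i$. At a sum, product or square root, $\gamma_v$ equals, respectively,
$$\frac{z_{v_1}\gamma_{v_1}+z_{v_2}\gamma_{v_2}}{z_{v_1}+z_{v_2}},\qquad \gamma_{v_1}\gamma_{v_2},\qquad \sum_{j\ge0}\binom{1/2}{j}(\gamma_{v_1}-1)^j .$$
In the same three cases, $\partial G_v-\partial\delta_v$ equals
$$\lambda\,\partial G_{v_1}+(1-\lambda)\,\partial G_{v_2},\qquad \partial G_{v_1}+\partial G_{v_2},\qquad \tfrac12\,\partial G_{v_1},$$
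where $\lambda=z_{v_1}\gamma_{v_1}/(z_{v_1}\gamma_{v_1}+z_{v_2}\gamma_{v_2})$.

Modulo $\theta^N$, these recurrences take polynomially many rational operations. They divide only by integers and by sums $z_{v_1}+z_{v_2}$. So $W$ is a matrix of rational functions of $z,y_1,\dots,y_{N-1}$ with circuits of polynomial size. By (7), its rank is $r$. ∎

### 4.4 Soundness and Completeness

We can now state the main result.

**Theorem 4.5 (Soundness and Completeness).** *Whether a rational or monotone program has lenses is decidable in polynomial time with a PIT oracle, and hence in bounded-error randomized polynomial time. When lenses exist, the following bounds can also be computed in randomized polynomial time.*

1. *For a monotone program: an $\alpha$ such that it has $\alpha$-lenses, valid for every $\delta$.*
2. *For a rational expression: an $\alpha$ such that it has lenses with $|s|\le\alpha\|\delta\|+O(\|\delta\|^2)$, and such that $\|\alpha\|\le\sqrt n\,\|\beta\|$ whenever it has $\beta$-lenses.*

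*Proof.* The decision procedure compares $r$ with $r_0$, using Theorem 4.1 and Lemma 4.4. Part 1 is Lemma 4.3.

For part 2, take the stacked Jacobian of Lemma 4.4 at $d=1$ and negate its last $m$ columns. Its rank is $N-\dim L^*$. Since $P$ is an expression, its entries have formulas of polynomial size.

A nonzero polynomial of degree $D$ vanishes at a uniformly random point of a grid of side $S$ with probability at most $D/S$ [20]. So, with high probability, substituting random integers of polynomial length avoids zero divisors and preserves the rank. The resulting rational matrix has polynomial bit size. Its kernel contains $L^*$ and has the same dimension, so it equals $L^*$.

Now minimize $\|\alpha\|$ over $\operatorname{Lin}(L^*)$ by linear programming. Theorem 4.1 and Lemma 3.3 show that this set is nonempty and give both claims. ∎

**Remark 4.6.** We do not estimate the constant in the quadratic term. Also, part 2 cannot extend to all rational programs. If $c=2^{2^k}$ is computed by repeated squaring, then $x((c+1)-c)$ has lenses, but every valid bound exceeds $c$ and so has exponentially many digits.

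## 5 Case Studies

In this section, we work three examples by hand.

**Example 5.1.** Higher-order polynomials are not supported by eggshel [22, Section 6.1]. Evaluate $x+\sum_{k=2}^da_kx^k$ as $x+x(xp_2)$, where $p_d=a_d$ and $p_k=a_k+xp_{k+1}$. Let $\delta_0$ be the error of the last addition. Solving (2) from the output gives
$$s_x=\delta_0,\qquad s_{a_k}=-(k-1)\delta_0+\sum_v\delta_v ,$$
where $v$ ranges over the other gates on the path from $a_k$ to the output. There are $2k-1$ of them for $k<d$, and $2d-2$ for $k=d$.

The bounds are thus $\varepsilon$ on $x$, $(3k-2)\varepsilon$ on $a_k$ for $k<d$, and $(3d-3)\varepsilon$ on $a_d$. Comparing coefficients shows that these shifts are forced, so no lens does better.

**Example 5.2.** The monotone program $\sqrt{xy}+\sqrt x\sqrt y$ has no derivation. Otherwise Theorem 3.4 would make its reweighting $\sqrt{xy}-\sqrt x\sqrt y$ stable, although the exact value is $0$ and the computed value need not be.

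However, every partial derivative of $F$ is a multiple of $\sqrt{xy}$, so $r=r_0=1$ and lenses exist. In Lemma 4.3 we have $T_o(w)=(w_1+w_2)/2$, $D_o=4$ and $K^\perp=\{w_1=w_2\}$. The bound is $4\varepsilon$ on each input.

**Example 5.3.** For $(x^2+xy)+y^2$, the space $A_0$ is spanned by $2x^2+xy$ and $xy+2y^2$, while $B_0$ contains all three monomials. So $r_0=2<3=r$, and no sound extension of the rules can produce lenses for it.

The program is nevertheless stable. The form is positive definite, so its relative forward error is uniformly $O(\varepsilon)$, and scaling both inputs absorbs that error. The scaling must depend on the input.

## 6 Limits of Synthesis

The next theorem accounts for the main restrictions in our results. Its proof is in Appendix A.

**Theorem 6.1.**

1. *Deciding whether a rational program has lenses is equivalent to PIT under polynomial-time Turing reductions.*
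2. *Deciding whether a program over all five operations has lenses is coNP-hard.*
3. *Deciding whether a program over $+,-,\times$ is $\alpha$-stable for some $\alpha$ is coNP-hard.*
4. *Given a program over $\times,\div$ and a rational $\alpha$, deciding whether it has $\alpha$-lenses is coNP-complete.*

## 7 Related Work

**Automated Backward Error Analysis.** The closest work is that of Zielinski and Hsu [22], which builds on Bean [10]. The lenses and the synthesis problem are theirs, and equations (2) collect their local rules into one system. Recent work on verified floating-point libraries [7] and modular error analysis [3] develops ways to derive and organize bounds. We know of no earlier polynomial-time decision procedure for the existence of lenses.

**Linearized Error Analysis.** Bauer [2] propagated relative errors through computational graphs, and Larson and Sameh [13] used this approach for backward analysis. Our flows are the adjoint vectors of such linearizations, with the weights of sums left free. Miller [16] studied limits on mechanizing roundoff analysis. Theorem 6.1(3) is in that tradition, and we include it only to delimit Theorem 4.5.

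**Zonotope Containment.** Membership in $\operatorname{Opt}(M)$ is a zonotope containment problem. The linear relaxation is due to Sadraddini and Tedrake [19], and coNP-completeness of the general problem to Kulmburg and Althoff [11]. Its approximability is studied in [5, 12]. We claim no advance on that problem. Our cut gadget follows the idea of Matula and Shahrokhi [15].

**Symmetries and Identity Testing.** Integrating (5) is the method of Mather's lemma on group orbits [14]. Kayal [9] finds infinitesimal symmetries of polynomials through linear relations among derivatives. Dvir, Oliveira and Shpilka [4] reduce equivalence under additive shifts to PIT. Sedoglavic [21] computes generic ranks from truncated power series. We adapt these ideas to rounding errors, and add the convexity argument and the change of parameters that handle square roots.

## 8 Conclusion and Future Directions

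For rational and monotone programs, the existence of backward error lenses is a rank condition that can be decided in randomized polynomial time. For general programs, one linear program recovers everything that elementary rules can derive. Several questions remain.

**Implementation.** We have not implemented these algorithms. Potentials can be checked in exact arithmetic, so they could serve as certificates for a proof assistant.

**Sharper Algorithms.** The monotone case may have a deterministic polynomial-time algorithm, since our reduction from PIT uses subtraction. We also do not know the best approximation factor achievable in polynomial time.

**Input-Dependent Shifts.** Example 5.3 is stable but has no lenses. Although Theorem 6.1 shows that stability is hard to decide in general, sign information may make useful classes of such programs tractable.

## A Proofs From Section 6: Limits of Synthesis

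**Part 1.** Theorem 4.5 gives one reduction. For the other, PIT is polynomial-time equivalent to deciding whether a circuit over $+,-,\times$ with the single constant $1$ computes the integer $0$ [1]. Given such a circuit with value $c$, form $x((c+1)-1)$.

If $c\ne0$, the computed result is $\tilde c(\delta)x$, where $\tilde c$ is smooth and $\tilde c(0)=c$. The shift $\ln(\tilde c(\delta)/c)$ gives lenses. If $c=0$, then $f=0$, while an error $\delta$ in the gate $c+1$ alone produces $(e^\delta-1)x$. So there are no lenses. ∎

**Parts 2 and 3.** Take a graph on at least two vertices, with adjacency matrix $A$ and independence number $\iota$, and an integer $j\ge2$. Deciding whether $\iota<j$ is coNP-hard [6]. By the Motzkin–Straus theorem [17], the minimum of $X^\top(I+A)X$ on the standard simplex is $1/\iota$. With $X_i=x_i^2$, put
$$q(x)=(2j-1)\,X^\top(I+A)X-2\Bigl(\sum_iX_i\Bigr)^2 .$$
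If $\iota<j$, this quartic form is positive definite. Otherwise it takes a negative value. It is positive at the coordinate vectors, so in the second case it also has a nonzero root.

Compute $q$ once, as a sum of monomials. The computed value $\tilde q$ is a quartic form whose coefficients are smooth in $\delta$. If $q$ is positive definite, compactness of the sphere gives $\tilde q/q=1+O(\|\delta\|)$, uniformly for $x\ne0$.

For part 2, use the program $z\,(\sqrt{q\cdot q}/q+1)$, with a new input $z$.

- If $\iota<j$, then for small $\delta$ it computes $c(\delta)z$ on its domain, with $c$ smooth and $c(0)=2$. It has lenses.
- Otherwise, take $z=1$ and a point where $q<0$. The exact function vanishes nearby, while an error in the square root alone gives a nonzero result. It has no lenses.

For part 3, use the program $(q\cdot q+h)-h$, with $h=(\sum_ix_i^2)^4$ computed once.

- If $\iota<j$, both $f$ and $\tilde f_\delta$ are forms of degree $8$, and $\tilde f_\delta/f=1+O(\|\delta\|)$ uniformly for $x\ne0$. Scaling all inputs by $(\tilde f_\delta/f)^{1/8}$ proves stability there. At $x=0$, both vanish.
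- Otherwise, at a nonzero root of $q$, a negative error in the last addition gives a negative result. Since $f=q^2\ge0$, the program is not stable. ∎

**Part 4.** A program without additive gates is reduced and is its own only reweighting. By Lemma 3.2 and Theorem 3.4(3), it has $\alpha$-lenses exactly when $\alpha\in\operatorname{Opt}(L)$. By convexity, failure is witnessed by some $\delta\in\{\pm1\}^m$, and the witness can be checked by linear programming. So the problem is in coNP.

For hardness, we reduce from maximum cut in a simple graph $H_0$ on $k$ vertices [6]. Add two vertices $a,b$. Let $H$ consist of $H_0$ and $k^2$ parallel edges $ab$. Let $H'$ join each of $a,b$ to every original vertex. Orient all edges arbitrarily, and build the following program.

- Each edge of $H'$ gets an input, with bound $\kappa$.
- Each edge of $H$ gets its own gate $1/c$, with distinct constants $c$.
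- Each vertex $i$ gets an input $z_i$ and an output. Starting from $z_i$, the output multiplies by the value of each outgoing edge and divides by the value of each incoming edge. The bound on $z_i$ is the number $d_i$ of gates in this chain.

A flow is determined by $\eta$. The chain at $i$ contributes $d_i|\eta_i|$ to the left side of (4), and $z_i$ contributes the same amount to the right side. So (4) becomes
$$\sum_{ij\in H}|\eta_i-\eta_j|\le\kappa\sum_{ij\in H'}|\eta_i-\eta_j| .$$
By integrating over level sets, this holds for all $\eta$ exactly when it holds for all cuts.

A cut separating $a$ from $b$ crosses exactly $k$ edges of $H'$. It crosses at most $k^2+\operatorname{maxcut}(H_0)$ edges of $H$, and some such cut attains this number. Any other cut has a side $S$ that avoids $a$ and $b$. It crosses $2|S|$ edges of $H'$ and at most $k|S|$ edges of $H$.

The least valid $\kappa$ is therefore $k+\operatorname{maxcut}(H_0)/k$, which proves coNP-hardness. ∎
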